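# Tikhonov Regularized Second-order plus First-order Primal-dual Dynamics with Short Extrapolation: Divergent Multipliers Select Flat Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularized second-order plus first-order primal-dual system of Sun, Zheng and Teo for separable convex problems with linear equality constraints. Its convergence theory assumes that the damping $\gamma$ and the extrapolation coefficient $\delta$ satisfy $\gamma\delta\ge1$. We determine what the system computes when $\gamma\delta\le1$, for smooth problems in finite dimension, time scaling $e^{\kappa t}$ and Tikhonov coefficient $ce^{-\nu t}$. Convergence to the minimal norm solution is guaranteed exactly when $1/\delta<\gamma+2\kappa-\nu$, although in this range the multiplier diverges for almost every initial condition. For $\gamma+2\kappa-\nu<1/\delta<\gamma+2\kappa$, the system still solves the problem, but the oscillation of the multiplier overrides the Tikhonov term. If the solution set is bounded and the constraint matrix has simple singular values, the trajectory then approaches the solutions with the least weighted curvature normal to the constraints. For $1/\delta\ge\gamma+2\kappa$, almost no trajectory converges to a solution.

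## 1 Introduction

Let $f$ and $g$ be smooth convex functions on Euclidean spaces, let $A$ and $B$ be matrices with $m$ rows, and let $b\in\mathbb R^m$. We consider the separable problem
$$
\min_{x,y}\ \Phi(x,y):=f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b. \tag{1}
$$

Inertial dynamics for unconstrained problems go back to Polyak [15], and Su et al. [17] connected them with Nesterov's method. Attouch et al. showed that time scaling improves their convergence rates [3], and that a vanishing Tikhonov term steers them towards the minimal norm solution [2].

For linear constraints, He et al. [7] coupled a time scaled heavy ball equation with a first-order equation for the multiplier. Sun et al. [18] added a Tikhonov term and treated problem (1). With $z=(x,y)\in\mathbb R^n$ and $K=[A\ \ B]$, their system reads
$$
\begin{cases}
\ddot z+\gamma\dot z+\beta(t)\big(\nabla\Phi(z)+K^\top\lambda+K^\top(Kz-b)+\epsilon(t)z\big)=0,\\
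\dot\lambda=\beta(t)\big(K(z+\delta\dot z)-b\big).
\end{cases} \tag{2}
$$
Let $z^\dagger$ be the minimal norm solution of (1). In [18, Theorem 5.1] it is shown that $\liminf_{t\to+\infty}\|z(t)-z^\dagger\|=0$ when
$$
\int_{t_0}^{+\infty}\epsilon(t)\,dt<+\infty,\qquad \beta\epsilon\to+\infty,\qquad \dot\beta\le\beta/\delta,\qquad \gamma\delta\ge1. \tag{3}
$$
The lower limit is a limit if the trajectory eventually stays inside or outside the ball of radius $\|z^\dagger\|$ about the origin.

Li et al. [10] extended this analysis to time-dependent damping. More recently, Li and Xiao [11] removed the ball condition and proved convergence of the multiplier for a related system in finite dimension. See also [12, 13] for further systems with implicit Hessian damping.

The inequality $\gamma\delta\ge1$ makes the velocity term in the usual Lyapunov estimate dissipative. It is assumed in strict form in [7], and its analogues are [10, condition (12)] and [11, condition (17)]. We have found no study of the following question.

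> *If the extrapolation is too short, so that $\gamma\delta<1$, does system (2) still solve problem (1), and which solution does it select?*

We answer it for the coefficients
$$
\beta(t)=e^{\kappa t},\qquad \epsilon(t)=ce^{-\nu t},\qquad c\ge0,\qquad 0<\nu<\kappa<\gamma\le\frac1\delta. \tag{4}
$$
For $c>0$, these satisfy the first three conditions in (3). They satisfy the fourth only at the endpoint $\gamma\delta=1$. Our results are as follows.

(i) If $1/\delta<\gamma+2\kappa$, the primal-dual gap, the objective error and the feasibility measure decay exponentially along every trajectory, and $\lambda-\delta\beta(Kz-b)$ converges to the Lagrange multiplier (Theorem 4.1). If $1/\delta\ge\gamma+2\kappa$, almost no primal trajectory converges to a solution (Theorem 4.3).

(ii) If $c>0$ and $1/\delta<\gamma+2\kappa-\nu$, every primal trajectory converges to $z^\dagger$ (Theorem 5.1). This range is exact (Example 6.1).

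(iii) Let $\gamma+2\kappa-\nu<1/\delta<\gamma+2\kappa$ and let the solution set be bounded. If the singular values of $K$ are simple, the trajectory approaches the solutions that minimize $\sum_j\alpha_j\langle\nabla^2\Phi(\cdot)d_j,d_j\rangle$. Here the $d_j$ are the right singular vectors of $K$, and the weights $\alpha_j\ge0$ are not all zero for almost every initial condition (Theorem 5.1). For a single constraint, the criterion is therefore the same for almost all initial conditions. For arbitrary $K$, a time-averaged version holds (Theorem 5.2).

(iv) In the situations of (ii) and (iii), almost every dual trajectory oscillates with amplitude of exact order $e^{(1/\delta-\gamma)t/2}$ (Theorem 4.2). In particular, it does not converge when $\gamma\delta=1$, a case allowed by (3).

The reason for (iii) is that the multiplier makes $z$ vibrate across the feasible set, with frequency of order $\beta$ and squared amplitude of order $e^{-(\gamma+2\kappa-1/\delta)t}$. Averaged over this vibration, the objective gains a curvature term of that size. Whichever of this term and the Tikhonov term decays more slowly determines the limit.

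Effective potentials created by fast oscillations are classical in mechanics [5, 8, 16, 19]. We borrow averaging from that literature, and the construction of slow manifolds to all orders from [9, 14]. A drift towards flat minimizers is also known for unconstrained algorithms, where it is caused by a large step size [1], by sharpness-aware steps [4] or by random smoothing [20]. In system (2), the vibration is generated by an unstable multiplier and must be controlled on an infinite time interval, from arbitrary initial data.

Section 2 fixes the assumptions. Section 3 introduces adapted variables and bounds their growth. Section 4 establishes the rates and the divergence results, and Section 5 identifies the selected solution. Section 6 gives an example in which every regime occurs.

## 2 Preliminaries

Throughout, $t\ge t_0\ge0$, condition (4) holds, $K\ne0$, and the solution set $S$ of (1) is nonempty. We assume that

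> $f$ and $g$ are convex and of class $C^\infty$, and each of their derivatives of order at least two is bounded.

This class contains the convex quadratics and the mollifications of all convex functions with Lipschitz gradient.

The component of $\lambda$ in $\ker K^\top$ is constant and does not affect $z$. We may therefore assume that $K$ has rank $m$. The Lagrange multiplier $\lambda^*$ is then unique. Let
$$
\mathcal L(z,\lambda)=\Phi(z)+\langle\lambda,Kz-b\rangle+\tfrac12\|Kz-b\|^2
$$
be the augmented Lagrangian, and let $\Phi^*$ be the optimal value. We write
$$
F(z)=\mathcal L(z,\lambda^*)-\Phi^*,\qquad F_\epsilon(z)=F(z)+\frac{\epsilon(t)}2\|z\|^2.
$$
The primal-dual gap $F$ is convex, satisfies $F(z)\ge\frac12\|Kz-b\|^2$, and vanishes exactly on $S$. We put
$$
a=\frac1\delta-\gamma,\qquad \rho=2\kappa-a,\qquad h=\frac1\delta-\kappa,\qquad \mu=\min\{\nu,\rho\},\qquad r(t)=e^{-\mu t/2},\qquad s(t)=\beta(t)^{-1/2}.
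$$
Thus $a\ge0$, $h>0$, $s\le r$, $\epsilon\le cr^2$ and $\beta r^2\to+\infty$. Some statements use the additional hypothesis
$$
S\text{ is bounded,}\qquad\text{or}\qquad c>0\text{ and }\nu\le\rho. \tag{B}
$$

Estimates are meant for large $t$, and constants $C$ may depend on the trajectory. "Almost every" refers to Lebesgue measure on the initial data $(z(t_0),\dot z(t_0),\lambda(t_0))$.

If $\phi\ge0$ has an $L$-Lipschitz gradient, the descent lemma gives
$$
\|\nabla\phi(u)\|^2\le2L\phi(u),\qquad \phi(u')\le2\phi(u)+L\|u'-u\|^2. \tag{5}
$$
We also need two elementary facts.

**Lemma 2.1.** Let $u\ge0$ be of class $C^1$ with $u(t)\to0$. Suppose that $\dot u\ge-\vartheta u-Ce^{-\sigma t}$, where $\sigma>0$ and $\vartheta\ge0$ is integrable. Then $u=\mathcal O(e^{-\sigma t})$.

*Proof.* The function $u(t)\exp\int_{t_0}^t\vartheta$ tends to zero, and its derivative is at least $-C'e^{-\sigma t}$. Integrate over $[t,+\infty)$. ∎

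**Lemma 2.2.** Let $u$ be a $C^2$ curve on $I=[t,t+\ell]$, where $0<\ell\le1$, and let $\sigma\in\mathbb R$. Then
$$
\|\dot u(t)\|\le\frac{2(1+|\sigma|)}{\ell}\max_I\|u\|+\ell\max_I\|\ddot u+\sigma\dot u\|.
$$

*Proof.* The mean of $\dot u+\sigma u$ over $I$ has norm at most $(2/\ell+|\sigma|)\max_I\|u\|$. The value at $t$ differs from the mean by at most $\ell\max_I\|\ddot u+\sigma\dot u\|$. ∎

## 3 Existence and Growth of the Solution Trajectory

The vector field of (2) is smooth, and it is globally Lipschitz in the state on each compact time interval. Every initial condition therefore generates a unique global solution, and the flow is smooth; compare [18, Theorem 3.1].

We separate the motion along the feasible set from the motion across it. Let $N=\operatorname{ran}K^\top$, let $Q$ be the orthogonal projection onto $N$, and let $P=I-Q$. Write
$$
z=p+q,\qquad Kp=b,\qquad q\in N.
$$
Let $M$ be the restriction of $(\delta K^\top K)^{1/2}$ to $N$. Denote its distinct eigenvalues by $\omega_j>0$ and the orthogonal projections onto its eigenspaces by $\Pi_j$. Real operators are extended complex-linearly, and $N_{\mathbb C}=N+iN$ carries the Hermitian inner product. Define
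$$
\hat\lambda=\lambda-\delta\beta(Kz-b),\qquad
\eta=K^\top(\hat\lambda-\lambda^*)+\frac h\beta\dot q,\qquad
Z=q-\frac i\beta M^{-1}\dot q,\qquad
G=Q\nabla F_\epsilon(z).
$$
The variable $\hat\lambda$ comes from integrating the dual equation by parts, as in [7, Lemma 2.1].

**Proposition 3.1.** System (2) is equivalent to
$$
\ddot p+\gamma\dot p+\beta P\big(\nabla F(p+q)+\epsilon p\big)=0, \tag{6}
$$
$$
\dot Z=i\beta MZ-\frac\rho2(Z-\bar Z)+iM^{-1}(\eta+G), \tag{7}
$$
$$
\dot\eta=-h(\eta+G)+h\rho M\operatorname{Im}Z, \tag{8}
$$
where $q=\operatorname{Re}Z$.

*Proof.* The primal equation is $\ddot z+\gamma\dot z+\beta\big(\nabla F_\epsilon(z)+K^\top(\lambda-\lambda^*)\big)=0$, and
$$
K^\top(\lambda-\lambda^*)=\beta M^2q+\eta-h\dot q/\beta.
$$
Applying $P$ gives (6), and applying $Q$ gives
$$
\ddot q+(\gamma-h)\dot q+\beta^2M^2q+\beta(\eta+G)=0. \tag{9}
$$
Since $\gamma-h+\kappa=\rho$, equation (9) says that
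$$
\frac d{dt}\frac{\dot q}\beta=-\rho\frac{\dot q}\beta-\beta M^2q-(\eta+G).
$$
Together with $\dot q/\beta=-M\operatorname{Im}Z$, this is (7). The dual equation reads $\dot{\hat\lambda}=h(\lambda-\hat\lambda)$, that is, $K^\top\dot{\hat\lambda}=h\beta M^2q$. Adding $h$ times the last display yields (8). ∎

By Young's inequality, (8) implies
$$
\frac d{dt}\|\eta\|^2\le-h\|\eta\|^2+C\big(\|G\|^2+\beta^{-2}\|\dot q\|^2\big). \tag{10}
$$

**Theorem 3.1.** Suppose that $\rho>0$. Then every solution of (2) satisfies
$$
\|z\|+\|\dot z\|+\|\lambda\|+\|\eta\|=\mathcal O(\beta r),\qquad \|Z\|=\mathcal O(r).
$$

*Proof.* Fix $z^*\in S$. We modify the energy of [7, 18] by using the coefficient $\theta=\frac12(\gamma+1/\delta)$, for which $\theta-\gamma=1/\delta-\theta=a/2$. Let
$$
E=\beta F_\epsilon(z)+\frac12\|\dot z+\theta(z-z^*)\|^2+\frac{a\theta}4\|z-z^*\|^2+\frac1{2\delta}\|\lambda-\lambda^*\|^2.
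$$
Differentiating along (2), we find
$$
\begin{aligned}
\dot E={}&\kappa\beta F_\epsilon(z)-\theta\beta\langle\nabla F_\epsilon(z),z-z^*\rangle+\frac{\beta\dot\epsilon}2\|z\|^2\\
&+\frac a2\|\dot z\|^2+a\theta\langle z-z^*,\dot z\rangle+\frac a2\beta\langle\lambda-\lambda^*,Kz-b\rangle.
\end{aligned}
$$
By convexity and $\theta>\kappa$, the first line is at most $\theta\beta F_\epsilon(z^*)\le C\beta$. The next two terms add up to at most $\frac a2\|\dot z+\theta(z-z^*)\|^2$. In the last term, substitute $\delta\beta(Kz-b)=(\lambda-\lambda^*)-(\hat\lambda-\lambda^*)$. This gives
$$
\dot E\le aE+C\sqrt E\,\|\hat\lambda-\lambda^*\|+C\beta.
$$

We have $\|q\|^2\le CF(z)\le CE$ and $\dot q=Q(\dot z+\theta(z-z^*))-\theta q$, so $\|\dot q\|^2\le CE$. Hence
$$
\|\hat\lambda-\lambda^*\|\le C\big(\|\eta\|+\sqrt E/\beta\big).
$$
Also $\|G\|^2\le CE/\beta$ by (5). In view of (10), the function $\tilde E=E+\sqrt\beta\,\|\eta\|^2$ satisfies
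$$
\dot{\tilde E}\le\big(\max\{a,\kappa/2\}+C\beta^{-1/4}\big)\tilde E+C\beta.
$$
The function $\beta^{-1/4}$ is integrable, $2\kappa-\mu\ge a$ and $2\kappa-\mu>\kappa$. Gronwall's inequality gives $\tilde E=\mathcal O(e^{(2\kappa-\mu)t})=\mathcal O(\beta^2r^2)$.

Thus $\lambda$, $\hat\lambda$, $\eta$ and $\dot z+\theta(z-z^*)$ are $\mathcal O(\beta r)$. Integrating the last bound with the factor $e^{\theta t}$ gives the same bound for $z$, and then for $\dot z$. Finally, $Kq=(\lambda-\hat\lambda)/(\delta\beta)=\mathcal O(r)$, so $Z=\mathcal O(r)$. ∎

## 4 Asymptotic Properties of the Dynamical System (2)

Theorem 3.1 gives only $F(z)=\mathcal O(\beta r^2)$, and $\beta r^2$ is unbounded. We gain a factor $\beta$ by averaging over the vibration.

Let $\mathbb T$ be the closure of $\{e^{i\tau M}:\tau\in\mathbb R\}$ in the unitary group of $N_{\mathbb C}$, and let $d\Theta$ be its Haar probability measure. The *mean* of a function $\phi$ on $N_{\mathbb C}$ is the function $U\mapsto\int_{\mathbb T}\phi(\Theta U)\,d\Theta$. We also set
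$$
\mathcal D\phi(U)=\frac d{d\tau}\phi(e^{i\tau M}U)\Big|_{\tau=0}.
$$
In an eigenbasis of $M$, every monomial in $U$ and $\bar U$ is an eigenfunction of $\mathcal D$. It equals its mean if the eigenvalue is zero, and has mean zero otherwise.

Define
$$
\widehat F(p,U)=\int_{\mathbb T}F(p+\operatorname{Re}\Theta U)\,d\Theta.
$$
This function is convex in $p$, its gradient in $p$ is uniformly Lipschitz, and $\widehat F(p,U)\ge F(p)$ by Jensen's inequality. With $U_j=\Pi_jU$, Taylor's formula gives
$$
\widehat F(p,U)=F(p)+\frac14\sum_j\langle\nabla^2F(p)U_j,U_j\rangle+\mathcal R(p,U), \tag{11}
$$
where $|\mathcal R|\le C\|U\|^3$ and $\|\partial_U\mathcal R\|\le C\|U\|^2$ uniformly in $p$. The operator $\mathcal D$ annihilates every term of (11).

For $\rho>0$, call a $C^1$ curve $U$ in $N_{\mathbb C}$ *admissible* if
$$
\|U\|+\|\dot U-i\beta MU\|=\mathcal O(r).
$$
Given such a curve, put
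$$
\Delta=\beta\|q-\operatorname{Re}U\|,\qquad V(t,\zeta)=\widehat F(\zeta,U(t))+\frac{\epsilon(t)}2\|\zeta\|^2.
$$

**Proposition 4.1.** Suppose that $\rho>0$ and that $U$ is admissible. There exist $C^1$ curves $\tilde p=p+\mathcal O(r/\beta)$ and $v=\dot p+\mathcal O(r)$ such that, for every $z^*\in S$, the function
$$
W=V(t,\tilde p)+\frac1{2\beta}\|v+\kappa(\tilde p-z^*)\|^2+\frac{\kappa(\gamma-\kappa)}{2\beta}\|\tilde p-z^*\|^2
$$
satisfies
$$
\dot W+\kappa W\le\kappa V(t,z^*)+\partial_tV(t,\tilde p)+CrW+C(1+\Delta)\sqrt{W/\beta}. \tag{12}
$$
The constant $C$ does not depend on $z^*$.

*Proof.* Choose an integer $J\ge2\kappa/\mu$, so that $\beta r^J\le1$. Let $\mathcal T(p,U)$ be the Taylor polynomial of degree $J$ at $U=0$ of the map $U\mapsto P\nabla F(p+\operatorname{Re}U)$, and let $\widehat{\mathcal T}$ be its mean. Along the trajectory,
$$
\beta P\nabla F(p+q)=\beta\mathcal T+\mathcal O(1+\Delta),\qquad \beta P\nabla_p\widehat F(p,U)=\beta\widehat{\mathcal T}+\mathcal O(1).
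$$

The polynomial $\mathcal T-\widehat{\mathcal T}$ consists of finitely many monomials with nonzero eigenvalues. Dividing each by its eigenvalue, once and then twice, gives polynomials $\chi_1$ and $\chi_2$ with
$$
\mathcal D\chi_1=\mathcal T-\widehat{\mathcal T},\qquad \mathcal D\chi_2=\chi_1.
$$
Conjugate monomials have conjugate eigenvalues, so both polynomials take values in the real space $\ker K$. They have no constant term, and their coefficients are linear in the derivatives of $F$ of orders $2,\dots,J+1$. Therefore $\|\chi_l\|+\|\partial_p\chi_l\|\le Cr$ and $\|\partial_U\chi_l\|\le C$ along the trajectory. It follows that
$$
\frac d{dt}\chi_l(p,U)=\beta\mathcal D\chi_l+\mathcal O\big(r(1+\|\dot p\|)\big),\qquad l=1,2.
$$

Set $\tilde p=p+\chi_2/\beta$ and $v=\dot p+\chi_1$. Using (6) and $\beta\|\tilde p-p\|=\mathcal O(r)$, we obtain
$$
\dot{\tilde p}=v+\mathcal O\Big(\frac{r(1+\|v\|)}\beta\Big),\qquad
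\dot v=-\gamma v-\beta P\nabla V(t,\tilde p)+\mathcal O(1+\Delta+r\|v\|).
$$
Both $v$ and $\tilde p-z^*$ lie in $\ker K$. The principal terms therefore contribute
$$
\partial_tV(t,\tilde p)+\kappa\big(V(t,\tilde p)-\langle\nabla V(t,\tilde p),\tilde p-z^*\rangle\big)-\frac{\gamma-\kappa}\beta\|v\|^2
$$
to $\dot W+\kappa W$. By convexity, this is at most $\partial_tV(t,\tilde p)+\kappa V(t,z^*)$.

For the error terms, note that $\|v\|+\|\tilde p-z^*\|\le C\sqrt{\beta W}$, and that $\|\nabla V(t,\tilde p)\|\le C\sqrt W$ by (5). Their total contribution is at most
$$
C\sqrt{W/\beta}\,\big(1+\Delta+r\sqrt{\beta W}\big),
$$
which proves (12). ∎

**Theorem 4.1.** Suppose that $1/\delta<\gamma+2\kappa$, that is, $\rho>0$. Every solution of (2) has the following properties.

(i) $F_\epsilon(z)+\|\dot p\|^2/\beta=\mathcal O(e^{-\mu t})$. In particular,
$$
\mathcal L(z,\lambda^*)-\Phi^*=\mathcal O(e^{-\mu t}),\qquad |\Phi(z)-\Phi^*|+\|Kz-b\|=\mathcal O(e^{-\mu t/2}).
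$$

(ii) $\eta(t)\to0$ and $\hat\lambda(t)\to\lambda^*$.

(iii) If (B) holds, then $z$ is bounded and $\operatorname{dist}(z(t),S)\to0$.

*Proof.* Take $U=Z+\beta^{-1}M^{-2}(\eta+G)$. By (7),
$$
\dot U-i\beta MU=-\frac\rho2(Z-\bar Z)+\frac d{dt}\big(\beta^{-1}M^{-2}(\eta+G)\big).
$$
Theorem 3.1 and (8) show that $\eta$, $\dot\eta$, $G$ and $\dot G$ are $\mathcal O(\beta r)$. Hence $U$ is admissible, and $\Delta\le C(\|\eta\|+\|G\|)$.

Fix $z^*\in S$ and apply Proposition 4.1. Since $F_\epsilon(\tilde p)\le W$ and $z-\tilde p=\mathcal O(r)$, inequality (5) gives
$$
\|G\|^2\le CF_\epsilon(z)\le C(W+r^2).
$$
By (11), we have $V(t,z^*)\le Cr^2$. Since $\mathcal D\widehat F=0$ and $\dot\epsilon\le0$, we also have
$$
\partial_tV\le\|\partial_U\widehat F\|\,\|\dot U-i\beta MU\|\le Cr^2.
$$
Finally, $\sqrt{W/\beta}\le r^2+W/(\beta r^2)=r^2+o(1)W$. Thus (12) and (10) become
$$
\dot W\le-(\kappa+o(1))W+Cr^2+C\|\eta\|\sqrt{W/\beta},\qquad
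\frac d{dt}\|\eta\|^2\le-h\|\eta\|^2+C(W+r^2). \tag{13}
$$

For a small fixed $\sigma>0$, the function $u=W+\sigma\|\eta\|^2$ therefore satisfies $\dot u\le-\frac12\min\{\kappa,h\}u+Cr^2$ for large $t$. Hence $\eta\to0$. The first inequality in (13) then reduces to
$$
\dot W\le-(\kappa+o(1))W+Cr^2.
$$
As $\mu<\kappa$, we conclude that $W=\mathcal O(r^2)$. This proves (i), because $\|v\|^2\le C\beta W$ and
$$
\Phi(z)-\Phi^*=F(z)-\langle\lambda^*,Kz-b\rangle-\tfrac12\|Kz-b\|^2.
$$

Statement (ii) follows from $K^\top(\hat\lambda-\lambda^*)=\eta+hM\operatorname{Im}Z$. Under (B), either the convex function $F$ has bounded sublevel sets, or $\epsilon=cr^2$ with $c>0$. In both cases (i) shows that $z$ is bounded and that its cluster points lie in $S$. ∎

We next show that almost every trajectory does vibrate. The method is to confine the other trajectories to a set whose volume shrinks faster than the flow permits.

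Put $\xi=s\dot p$ and $X=(p,\xi,\eta,\epsilon,s)$. Equations (6)–(8) take the autonomous form
$$
\dot X=s^{-1}\mathcal F(X,Z),\qquad \dot Z=is^{-2}MZ+\mathcal G(X,Z).
$$
Here $\mathcal G$ is the sum of the last two terms of (7). The maps $\mathcal F$ and $\mathcal G$ are smooth, including at $s=0$, and the last component of $\mathcal F$ is $-\kappa s^2/2$. The next two lemmas hold for every value of $\rho$.

**Lemma 4.1.** For every $k\ge1$ there is a smooth map of the form
$$
\Gamma_k(X)=-s^2M^{-2}\big(\eta+Q\nabla F(p)+\epsilon Qp\big)+s^3\cdot(\text{a smooth map of }X) \tag{14}
$$
with the following property. Along any trajectory on which $X$ and $Z$ are bounded, $Y=Z-\Gamma_k(X)$ satisfies
$$
\dot Y=i\beta MY-\frac\rho2(Y-\bar Y)+iM^{-1}Q\big(\nabla F(z)-\nabla F(z-\operatorname{Re}Y)\big)+\mathcal O\big((s+\epsilon)\|Y\|+s^k\big). \tag{15}
$$

*Proof.* Let $\mathcal S_k$ be the class of maps equal to $s^k$ times a smooth map of $X$. Starting from $\Gamma_0=0$, define
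$$
\mathcal E_k=is^{-2}M\Gamma_k+\mathcal G(X,\Gamma_k)-s^{-1}D\Gamma_k\,\mathcal F(X,\Gamma_k),\qquad
\Gamma_{k+1}=\Gamma_k+is^2M^{-1}\mathcal E_k.
$$
We claim that $\mathcal E_k\in\mathcal S_k$. This is clear for $k=0$. If it holds for $k$, then $\Gamma_{k+1}-\Gamma_k\in\mathcal S_{k+2}$ and
$$
\begin{aligned}
\mathcal E_{k+1}={}&\big[\mathcal G(X,\Gamma_{k+1})-\mathcal G(X,\Gamma_k)\big]-s^{-1}\big[D(\Gamma_{k+1}-\Gamma_k)\,\mathcal F(X,\Gamma_{k+1})\big]\\
&-s^{-1}D\Gamma_k\big[\mathcal F(X,\Gamma_{k+1})-\mathcal F(X,\Gamma_k)\big].
\end{aligned}
$$
Each bracket belongs to $\mathcal S_{k+2}$. For the second bracket, this uses the form of the last component of $\mathcal F$. The claim follows, and so does (14).

Along a trajectory,
$$
\dot Y=i\beta MY+\mathcal G(X,Z)-\mathcal G(X,\Gamma_k)-s^{-1}D\Gamma_k\big[\mathcal F(X,Z)-\mathcal F(X,\Gamma_k)\big]+\mathcal E_k.
$$
The bracket is $\mathcal O(\|Y\|)$ and has last component zero. The derivatives of $\Gamma_k$ in the variables other than $s$ are $\mathcal O(s^2)$. The term containing the bracket is therefore $\mathcal O(s\|Y\|)$, and (15) follows from the definition of $\mathcal G$. ∎

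Call a trajectory *exceptional* if $X$ is bounded and $Z-\Gamma_k(X)=\mathcal O(s^{k-1})$ for every $k\ge3$.

**Lemma 4.2.** The initial data of the exceptional trajectories form a set of measure zero.

*Proof.* For each $t$, the map $(z,\dot z,\lambda)\mapsto(p,\xi,\eta,Z)$ is an affine bijection. In the new variables, the vector field (6)–(8) has constant divergence $-\sigma$, where
$$
\sigma=(\gamma+\kappa/2)(n-m)+(h+\rho)m.
$$
Choose $k\ge3$ with $m(k-1)\kappa>\sigma$. For $R\in\mathbb N$, let $\mathcal N_R$ be the closed set of initial data for which $\|X\|\le R$ and $\|Z-\Gamma_k(X)\|\le Rs^{k-1}$ at all times.

By Liouville's formula, the image of $\mathcal N_R$ at time $t$ has volume $e^{-\sigma(t-t_0)}\operatorname{vol}\mathcal N_R$. Since $N_{\mathbb C}$ has real dimension $2m$, Fubini's theorem bounds this volume by
$$
Cs^{2m(k-1)}=Ce^{-m(k-1)\kappa t}.
$$
Letting $t\to+\infty$ gives $\operatorname{vol}\mathcal N_R=0$. Every exceptional trajectory starts in some $\mathcal N_R$. ∎

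**Theorem 4.2.** Suppose that $\rho>0$ and that (B) holds. Along every solution of (2), the limits
$$
\alpha_j=\lim_{t\to+\infty}e^{\rho t}\|\Pi_jZ(t)\|^2
$$
exist and are finite, and
$$
\|Kz-b\|=\mathcal O(e^{-\rho t/2}),\qquad \|\lambda-\lambda^*\|=\mathcal O(e^{at/2}).
$$
For almost every initial condition, $\sum_j\alpha_j>0$ and
$$
\limsup_{t\to+\infty}e^{\rho t/2}\|Kz(t)-b\|>0,\qquad \limsup_{t\to+\infty}e^{-at/2}\|\lambda(t)-\lambda^*\|>0.
$$

*Proof.* By Theorems 3.1 and 4.1, $X$ is bounded and $s+\epsilon+\|Z\|=\mathcal O(r)$. Fix $k\ge3$, and let $H(p)$ be the symmetric operator $Q\nabla^2F(p)|_N$. Equation (15) gives
$$
\dot Y=i\beta MY+L_1Y+L_2\bar Y+\mathcal O(r\|Y\|+s^k),
$$
where
$$
L_1=-\frac\rho2I+\frac i2M^{-1}H(p),\qquad L_2=\frac\rho2I+\frac i2M^{-1}H(p).
$$
To remove the nonresonant terms, set
$$
U=Y+\frac{R_1Y+R_2\bar Y}\beta,\qquad
R_1=\sum_{j\ne l}\frac{\Pi_jL_1\Pi_l}{i(\omega_j-\omega_l)},\qquad
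R_2=\sum_{j,l}\frac{\Pi_jL_2\Pi_l}{i(\omega_j+\omega_l)}.
$$
Since $\dot p=\mathcal O(1/s)$, the derivatives of $R_1/\beta$ and $R_2/\beta$ are $\mathcal O(s)$. Hence
$$
\dot U=i\beta MU+\big[L_1-i(MR_1-R_1M)\big]Y+\big[L_2-i(MR_2+R_2M)\big]\bar Y+\mathcal O(r\|Y\|+s^k).
$$
The first bracket equals $\sum_j\Pi_jL_1\Pi_j$, and the second is zero. As $U-Y=\mathcal O(\|Y\|/\beta)$, we obtain
$$
\dot U_j=\Big(i\beta\omega_j-\frac\rho2\Big)U_j+\frac i{2\omega_j}\Pi_jH(p)U_j+\mathcal O(r\|U\|+s^k). \tag{16}
$$

Let $u_j=e^{\rho t}\|U_j\|^2$ and $u=\sum_ju_j$. By the symmetry of $H(p)$ and the inequality $s^k\|U\|\le s\|U\|^2+s^{2k-1}$,
$$
|\dot u_j|\le C\big(ru+e^{\rho t}s^{2k-1}\big).
$$
Both $r$ and $e^{\rho t}s^{2k-1}$ decay exponentially, because $0<\rho\le2\kappa$ and $k\ge3$. Thus $u$ is bounded and each $u_j$ converges. Since $\eta$, $\nabla F(p)$, $\epsilon$ and $Y$ tend to zero, (14) shows that
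$$
Z-U=o(1/\beta)=o(e^{-\rho t/2}). \tag{17}
$$
Hence $\alpha_j=\lim u_j$ exists, and this limit is the same for every $k$. The upper bounds follow from
$$
Kz-b=K\operatorname{Re}Z,\qquad \lambda-\lambda^*=\delta\beta(Kz-b)+o(1), \tag{18}
$$
and $\beta e^{-\rho t/2}=e^{at/2}\ge1$.

If all $\alpha_j$ vanish, Lemma 2.1 gives $\|U\|^2=\mathcal O(s^{2k-1})$ for every $k\ge3$. The trajectory is then exceptional, so Lemma 4.2 applies.

Finally, let $\alpha_j>0$. Given $t$, choose $t'>t$ with $\omega_j\int_t^{t'}\beta=\pi/2$. Then $t'-t\to0$, and (16) gives $U_j(t')=iU_j(t)+o(e^{-\rho t/2})$. By (17),
$$
\|\Pi_jq(t)\|^2+\|\Pi_jq(t')\|^2=(\alpha_j+o(1))e^{-\rho t}.
$$
Together with (18), this proves both lower bounds. ∎

*Remark 4.1.* Let $\gamma\delta=1$ and $c>0$. Then all of (3) holds, and $a=0$. By Theorem 4.2, almost every dual trajectory is bounded and does not converge to $\lambda^*$. It has no other limit, because $\dot{\hat\lambda}=h(\lambda-\hat\lambda)$ and $\hat\lambda\to\lambda^*$. Thus convergence of the multiplier cannot be added to the conclusions of [18, Theorem 5.1].

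The condition $\rho>0$ is necessary for every problem in our class.

**Theorem 4.3.** Suppose that $1/\delta\ge\gamma+2\kappa$, that is, $\rho\le0$. Then the initial data for which $z$ is bounded and $Kz(t)-b\to0$ form a set of measure zero. In particular, almost no primal trajectory converges to a solution of (1).

*Proof.* By Lemma 4.2, it suffices to show that such a trajectory is exceptional.

Equation (6) and Lemma 2.2 with $\ell=s(t)$ give $\dot p=\mathcal O(1/s)$. By (8), the function $\eta_1=\eta+h\rho q/\beta$ satisfies $\dot\eta_1=-h\eta_1+\mathcal O(1)$, so $\eta$ is bounded. Since $q\to0$, equation (9) and Lemma 2.2 with $\ell=1/\beta(t)$ give $\dot q=o(\beta)$. Therefore $X$ is bounded and $Z\to0$.

Fix $k\ge3$ and let $Y=Z-\Gamma_k(X)$, which tends to zero. Put
$$
\zeta=z-\operatorname{Re}Y,\qquad G_1=\nabla F(z)-\nabla F(\zeta),\qquad
\mathcal B=F(z)-F(\zeta)-\langle\nabla F(\zeta),\operatorname{Re}Y\rangle.
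$$
Then $G_1=\mathcal O(\|Y\|)$ and $0\le\mathcal B\le C\|Y\|^2$. Also $\dot\zeta=\mathcal O(1/s)$, because $\zeta=p+\operatorname{Re}\Gamma_k(X)$. From (15),
$$
\begin{aligned}
\dot{\mathcal B}&=\langle G_1,\operatorname{Re}\dot Y\rangle+\langle G_1-\nabla^2F(\zeta)\operatorname{Re}Y,\dot\zeta\rangle\\
&=-\beta\langle G_1,M\operatorname{Im}Y\rangle+\mathcal O\big(\|Y\|^2/s+s^k\|Y\|\big)
\end{aligned}
$$
and
$$
\frac d{dt}\frac{\|MY\|^2}2=-\rho\|M\operatorname{Im}Y\|^2+\langle G_1,M\operatorname{Im}Y\rangle+\mathcal O\big((s+\epsilon)\|Y\|^2+s^k\|Y\|\big).
$$
The terms containing $G_1$ cancel in the derivative of $u=\frac12\|MY\|^2+\mathcal B/\beta$. Since $\rho\le0$, we obtain
$$
\dot u\ge-C(s+\epsilon)u-Cs^{2k-1}.
$$
As $u\to0$, Lemma 2.1 gives $\|Y\|^2=\mathcal O(s^{2k-1})$. The trajectory is exceptional. ∎

## 5 Strong Convergence Results

In this section we assume that $\rho>0$ and that (B) holds. The selection is governed by the effective regularizer
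$$
\Psi_t(\zeta)=e^{\mu t}\Big(\frac{\epsilon(t)}2\|\zeta\|^2+\frac14\sum_j\big\langle\nabla^2F(\zeta)\Pi_jZ(t),\Pi_jZ(t)\big\rangle\Big).
$$
Its first term comes from the Tikhonov regularization and its second from the vibration. On bounded sets, these nonnegative functions are bounded and Lipschitz, uniformly in $t$.

**Proposition 5.1.** Let $S_0\subseteq S$ be bounded. For each $z^*\in S_0$ there is a bounded $C^1$ function $w$ such that
$$
w(t)\ge\Psi_t(z(t))+o(1),\qquad
\dot w(t)+(\kappa-\mu)w(t)\le\kappa\Psi_t(z^*)-\mu\Psi_t(z(t))+o(1). \tag{19}
$$
The functions attached to two points of $S_0$ differ by $o(1)$. All error terms are uniform over $S_0$.

*Proof.* Let $U$ be the curve from the proof of Theorem 4.2, with $k=3$. It is admissible by (16), and $\Delta=\mathcal O(1)$ by (17). Let $W$ be given by Proposition 4.1, and put $w=e^{\mu t}W$.

As in the proof of Theorem 4.1, $W=\mathcal O(r^2)$, and therefore $v=\mathcal O(\sqrt\beta\,r)$. Changing $z^*$ within $S_0$ changes $w$ by
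$$
\mathcal O\Big(\frac{1+\|v\|}{\beta r^2}\Big)=o(1).
$$
The last two terms of (12) are $o(r^2)$. By (11) and (17),
$$
e^{\mu t}V(t,\zeta)=e^{\mu t}F(\zeta)+\Psi_t(\zeta)+o(1)
$$
uniformly in $\zeta$. Since $F\ge0$ and $\tilde p-z\to0$, the first inequality in (19) follows. Moreover, $e^{\mu t}V(t,z^*)=\Psi_t(z^*)+o(1)$.

It remains to compute $\partial_tV(t,\tilde p)$. The remainder in (11) contributes $\partial_U\mathcal R\,[\dot U-i\beta MU]=\mathcal O(r^3)$. The quadratic term contributes
$$
\frac12\sum_j\operatorname{Re}\langle\Pi_jH(\tilde p)U_j,\dot U_j\rangle.
$$
Insert (16). The term $i\beta\omega_jU_j$ contributes zero. The term $\frac i{2\omega_j}\Pi_jH(p)U_j$ would contribute zero if $\tilde p$ were equal to $p$, so it contributes $\mathcal O(r^2\|\tilde p-p\|)$. Hence
$$
\partial_tV(t,\tilde p)=-\nu\,\frac\epsilon2\|\tilde p\|^2-\frac\rho4\sum_j\langle H(\tilde p)U_j,U_j\rangle+o(r^2).
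$$
The two explicit terms are $\mathcal O(e^{-\nu t})$ and $\mathcal O(e^{-\rho t})$. The factors $\nu$ and $\rho$ can therefore both be replaced by $\mu$ at a cost of $o(r^2)$. Thus $e^{\mu t}\partial_tV(t,\tilde p)=-\mu\Psi_t(z)+o(1)$, and multiplying (12) by $e^{\mu t}$ gives the second inequality in (19). ∎

We can now identify the selected solution.

**Theorem 5.1.** Let $(z,\lambda)$ be any solution of (2).

(i) If $c>0$ and $1/\delta<\gamma+2\kappa-\nu$, then $z(t)\to z^\dagger$.

(ii) Suppose that $\gamma+2\kappa-\nu\le1/\delta<\gamma+2\kappa$ and that (B) holds. Suppose also that the nonzero singular values of $K$ are simple, and let $d_j$ be a unit vector spanning the range of $\Pi_j$. Define
$$
\Psi(\zeta)=\frac14\sum_{j=1}^m\alpha_j\langle\nabla^2\Phi(\zeta)d_j,d_j\rangle+\frac{c_0}2\|\zeta\|^2,
$$
where $c_0=c$ if $1/\delta=\gamma+2\kappa-\nu$, and $c_0=0$ otherwise. Then $\Psi$ is convex on $S$, and
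$$
\operatorname{dist}\big(z(t),\operatorname{argmin}_S\Psi\big)\to0.
$$
In particular, $z(t)$ converges whenever the minimizer is unique, as it is when $c_0>0$. For almost every initial condition, the weights $\alpha_j$ are not all zero.

*Proof.* By Theorem 4.2, the functions $\Psi_t$ converge uniformly on bounded sets to a function $\Psi_\infty$. In case (i), we have $\nu<\rho$ and $\Psi_\infty=\frac c2\|\cdot\|^2$. In case (ii), $\Pi_jZ$ is a complex multiple of $d_j$ and $\nabla^2F=\nabla^2\Phi+K^\top K$, so $\Psi_\infty$ and $\Psi$ differ by a constant.

By (B), the function $\Psi_\infty$ attains its minimum $\Psi^*$ over $S$ at some point $z^*$. The trajectory is bounded and its cluster points lie in $S$, so
$$
\liminf_{t\to+\infty}\Psi_t(z(t))\ge\Psi^*.
$$
(Cluster points are used in a similar way for first-order Tikhonov flows in [6].) Inserting this bound into (19) gives
$$
\dot w+(\kappa-\mu)(w-\Psi^*)\le o(1).
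$$
As $\kappa>\mu$, we obtain $\limsup w\le\Psi^*$. The first inequality in (19) then yields $\limsup\Psi_\infty(z(t))\le\Psi^*$. Every cluster point of $z$ therefore minimizes $\Psi_\infty$ over $S$, which proves both convergence statements.

For $\zeta\in S$, we have $F(\zeta)=0$ and $\nabla F(\zeta)=0$. Hence
$$
\langle\nabla^2F(\zeta)d_j,d_j\rangle=\lim_{\tau\to0}2\tau^{-2}F(\zeta+\tau d_j)
$$
is a pointwise limit of convex functions on $S$, so $\Psi$ is convex on $S$. The assertion about the weights is part of Theorem 4.2. ∎

*Remark 5.1.* The selection of flat solutions needs no Tikhonov term. For $c=0$, system (2) is that of [7] with unit penalty parameter, and $\nu\in(0,\kappa)$ may be chosen freely. Suppose that $S$ is bounded, that there is a single constraint $\langle d,z\rangle=b$, and that $\gamma+\kappa<1/\delta<\gamma+2\kappa$. Then almost every primal trajectory approaches
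$$
\operatorname{argmin}_{\zeta\in S}\ \langle\nabla^2\Phi(\zeta)d,d\rangle.
$$

When a singular value is repeated, the term $\Pi_jH(p)U_j$ in (16) can turn the vibration within its eigenspace. The trajectory still minimizes the current regularizer in time average.

**Theorem 5.2.** For arbitrary $K$, every solution of (2) satisfies
$$
\lim_{T\to+\infty}\frac1T\int_{t_0}^T\Big|\Psi_t(z(t))-\min_S\Psi_t\Big|\,dt=0.
$$

*Proof.* By (B), there is a bounded set $S_0\subseteq S$ that contains $z^\dagger$ and the minimizers over $S$ of every $\Psi_t$. Put $\phi(t)=\Psi_t(z(t))-\min_S\Psi_t$. Since $\operatorname{dist}(z(t),S)\to0$, we have $\liminf\phi\ge0$. It therefore suffices to bound the average of $\phi$ from above.

The two inequalities in (19) imply
$$
\dot w\le\kappa\big(\Psi_t(z^*)-\Psi_t(z(t))\big)+o(1).
$$
By (16), the functions $t\mapsto e^{\mu t}\langle\nabla^2F(\zeta)U_j,U_j\rangle$ are Lipschitz, uniformly in $\zeta$. Fix $\ell>0$. By (17), we then have $|\Psi_\tau-\Psi_t|\le C\ell+o(1)$ on $S_0$ for $\tau\in[t,t+\ell]$.

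Choose $z^*$ to minimize $\Psi_t$ over $S$, and integrate over $[t,t+\ell]$. This gives
$$
\kappa\int_t^{t+\ell}\phi\le w(t)-w(t+\ell)+C\ell^2+o(1).
$$
At a further cost of $o(1)$, we may replace $w$ by the bounded function attached to $z^\dagger$. Summing over consecutive intervals yields $\limsup_T\frac1T\int_{t_0}^T\phi\le C\ell$. Now let $\ell\to0$. ∎

## 6 An Example

The following problem shows that the regimes of Theorem 5.1 lead to different solutions.

**Example 6.1.** Let $\psi$ be the convolution of $|\cdot|$ with an even $C^\infty$ probability density that is positive on $(-1,1)$ and zero elsewhere. The function $\varphi(u)=\psi(\|u\|)$ on $\mathbb R^2$ is smooth and convex. It equals $\|u\|$ for $\|u\|\ge1$ and exceeds $\|u\|$ for $\|u\|<1$. Consider
$$
\min_{x\in\mathbb R^2,\ y\in\mathbb R}\ \varphi(x_1+2,x_2)+\varphi(x_1-4,x_2)+\tfrac12y^2\qquad\text{s.t.}\quad x_2-y=0.
$$
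The assumptions of Section 2 hold. By the triangle inequality, $\Phi^*=6$ and
$$
S=\{(x_1,0,0):-1\le x_1\le3\},\qquad z^\dagger=(0,0,0).
$$
The normal direction is $d_1=(0,1,-1)/\sqrt2$, and on $S$
$$
\langle\nabla^2\Phi\,d_1,d_1\rangle=\frac12\Big(\frac1{x_1+2}+\frac1{4-x_1}+1\Big).
$$
This function is strictly convex, with its minimum at $x_1=1$. If a positive multiple of $x_1^2$ is added, the minimizer moves into $(0,1)$.

Take $\gamma=3$, $\beta(t)=e^{2t}$ and $\epsilon(t)=e^{-t}$. Theorems 4.3 and 5.1 give the following outcomes.

| Extrapolation | Behavior of $z(t)$ | Initial data |
|---|---|---|
| $3\le1/\delta<6$ | converges to the minimal norm solution $(0,0,0)$ | all |
| $1/\delta=6$ | converges to a point $(x_1,0,0)$ with $0<x_1<1$ | almost all |
| $6<1/\delta<7$ | converges to the flattest solution $(1,0,0)$ | almost all |
| $1/\delta\ge7$ | does not converge to a solution | almost all |

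The same four outcomes occur for all $\gamma$, $\kappa$, $\nu$ and $c>0$ allowed by (4), with $3$, $6$ and $7$ replaced by $\gamma$, $\gamma+2\kappa-\nu$ and $\gamma+2\kappa$. Consequently, under (4) with $c>0$, system (2) converges to the minimal norm solution for every problem in our class and every initial condition if and only if $1/\delta<\gamma+2\kappa-\nu$.

## 7 Conclusions

With exponential time scaling, system (2) has three distinct thresholds. The multiplier already fails to converge at $1/\delta=\gamma$. The selection of the minimal norm solution is guaranteed until $1/\delta=\gamma+2\kappa-\nu$, and the system continues to solve the problem until $1/\delta=\gamma+2\kappa$. Between the last two values, the divergent multiplier acts as a regularizer that favors solutions of small curvature.

Several questions remain open. For repeated singular values, we have proved the selection of flat solutions only in time average, and we do not know whether the primal trajectory must converge. The proofs use finite dimension and derivatives of all orders, so the thresholds for objectives with only a Lipschitz gradient, or with a nonsmooth block $g$, are not determined here. It would also be useful to know which time discretizations preserve the selection of flat solutions.

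## References

1. Arora, S., Li, Z., Panigrahi, A.: Understanding gradient descent on the edge of stability in deep learning. Proceedings of ICML (2022)
2. Attouch, H., Chbani, Z., Riahi, H.: Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. **457**: 1065–1094 (2018)
3. Attouch, H., Chbani, Z., Riahi, H.: Fast proximal methods via time scaling of damped inertial dynamics. SIAM J. Optim. **29**: 2227–2256 (2019)
4. Bartlett, P.L., Long, P.M., Bousquet, O.: The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. arXiv:2210.01513 (2022)
5. Bornemann, F.: Homogenization in Time of Singularly Perturbed Mechanical Systems. Lecture Notes in Mathematics 1687. Springer (1998)
6. Cominetti, R., Peypouquet, J., Sorin, S.: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**: 3753–3763 (2008)
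7. He, X., Hu, R., Fang, Y.P.: "Second-order primal" + "first-order dual" dynamical systems with time scaling for linear equality constrained convex optimization problems. IEEE Trans. Autom. Control **67**: 4377–4383 (2022)
8. Kapitza, P.L.: Dynamic stability of a pendulum with an oscillating point of suspension. Zh. Eksp. Teor. Fiz. **21**: 588–597 (1951)
9. Kruskal, M.: Asymptotic theory of Hamiltonian and other systems with all solutions nearly periodic. J. Math. Phys. **3**: 806–828 (1962)
10. Li, H.L., Hu, R., He, X., Xiao, Y.B.: A general mixed-order primal-dual dynamical system with Tikhonov regularization. arXiv:2409.17493 (2024)
11. Li, H.L., Xiao, Y.B.: Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420 (2026)
12. Li, H.L., Xiao, Y.B., He, X., Zhao, K.: Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization. arXiv:2610.39144 (2026)
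13. Ma, Y., Li, H.L., Xiao, Y.B.: Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping. arXiv:2611.01538 (2026)
14. MacKay, R.S.: Slow manifolds. In: Energy Localisation and Transfer, pp. 149–192. World Scientific (2004)
15. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**: 1–17 (1964)
16. Rubin, H., Ungar, P.: Motion under a strong constraining force. Comm. Pure Appl. Math. **10**: 65–87 (1957)
17. Su, W., Boyd, S., Candès, E.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17**: 5312–5354 (2016)
18. Sun, X., Zheng, L., Teo, K.L.: Tikhonov regularization of second-order plus first-order primal-dual dynamical systems for separable convex optimization. arXiv:2408.06884 (2024)
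19. Takens, F.: Motion under the influence of a strong constraining force. In: Global Theory of Dynamical Systems, Lecture Notes in Mathematics 819, pp. 425–445. Springer (1980)
20. Zhang, L., Li, B., Thekumparampil, K.K., Oh, S., Muehlebach, M., He, N.: Zeroth-order optimization finds flat minima. arXiv:2506.05454 (2025)
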